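\documentclass[11pt]{amsart}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\Ed}{\mathbf E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title[Lee--Yang zeros and optimal bias]{Lee--Yang Zeros and the Optimal Bias of Susceptibility Estimators in Realizable Singular Models}
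\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Elliott and Murfet give susceptibility estimators that are asymptotically unbiased as $n\beta\to\infty$ and $\beta\to0$. We determine how small the bias of any estimator can be, for realizable real analytic models and observables that are functions on parameter space. Errors are normalized, and are taken in the worst case over observables, perturbations, and true distributions within $R/\sqrt{n\beta}$ of the realizable one. As $R\to\infty$ there is a sharp threshold. Bias $e^{-\kappa/\beta}$ is compatible with mean squared error $O(\beta)$ if $\kappa<2\gamma^2$, and forces exponentially large error, at a rate that we compute, if $\kappa>2\gamma^2$. Here $\gamma$ is the distance from the real perturbations to the complex zeros of a limiting partition function. For an explicit linear network with layer widths $4,2,1$ the threshold is $4\pi$.
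\end{abstract}

\maketitle

\section{Introduction}

A \emph{susceptibility} \cite{BWHM} is the derivative of a posterior expectation along a change in the data distribution. It is defined using the population posterior, which depends on the unknown truth, so in applications it has to be estimated from $n$ data points. Elliott and Murfet \cite{EM} study the estimator that substitutes the empirical posterior at inverse temperature $\beta$. Their theorems assert consistency and asymptotic unbiasedness as $n\beta\to\infty$ and $\beta\to0$, without a rate. Bias is the part of the error that survives averaging over independent data sets, and we ask how far it can be reduced by any estimator at all. The answer is exponential in $1/\beta$, and the exponent is determined by the zeros of the partition function under \emph{complex} perturbations of the data.

To state it, fix a real analytic model $p_w$, a prior, and a true distribution $q$ belonging to the model. Put $t=n\beta$ and $f_w=\log(q/p_w)$, and let $K(w)=\int f_w\,q$ be the population loss. At a single distribution a constant is an unbiased estimator, so we measure bias uniformly over the neighborhood
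\[q_s=(1+s/\sqrt t)\,q,\qquad \int s\,q=0,\quad \|s\|_\infty\le R.\]
This is the scale on which the population posterior changes by an amount of order one. Our observables are real analytic functions $g$ on parameter space. Their susceptibilities tend to zero, so we express them in units of $\sigma_t(g)/\sqrt t$, where $\sigma_t(g)$ is the posterior standard deviation of $g$. Let $V_n(\kappa,R)$ be the least mean squared error that can be guaranteed on this neighborhood by an estimator with bias at most $e^{-\kappa/\beta}$, for the worst observable and perturbation (Definition \ref{def:V}).

When $w$ is drawn from the population posterior, $-\sqrt t\,(f_w-K(w))$ converges in law to a random element $Y$ of $L^2_0(q)$. We define the \emph{limiting partition function} and its \emph{Lee--Yang width} by
\[Z(z)=\EE\,e^{\langle z,Y\rangle},\qquad \gamma=\inf\{\|y\| : s,y\in L^2_0(q),\ Z(s+iy)=0\}\in[0,\infty].\]

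\begin{theorem}\label{thm:main}
Suppose that the model is real analytic and realizable, as in Assumption \ref{ass}. Let $\beta\to0$ and $n\beta\to\infty$, and fix $\kappa>0$.
\begin{enumerate}
\item If $\kappa<2\gamma^2$, then $V_n(\kappa,R)=O(\beta)$ for every $R$.
\item If $\kappa>2\gamma^2$, then
\[\lim_{R\to\infty}\liminf_{n\to\infty}\beta\log V_n(\kappa,R)=\lim_{R\to\infty}\limsup_{n\to\infty}\beta\log V_n(\kappa,R)=\kappa\Big(\frac{\kappa}{\gamma^2}-2\Big),\]
where the right side is $+\infty$ if $\gamma=0$.
\end{enumerate}
\end{theorem}

Our second result relates $\gamma$ to the singularity. Write $\lambda$ for the learning coefficient and $\cC$ for the support of $Y$, which is a closed cone.

\begin{theorem}\label{thm:geometry}
Under the same hypotheses the following hold.
\begin{enumerate}
\item We have $\gamma=\infty$ if and only if $Y$ is a standard Gaussian vector in a subspace of dimension $2\lambda$. In particular $\gamma<\infty$ whenever $2\lambda$ is not an integer.
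\item There is $c>0$ such that $V_n(c/R^2,R)=O(\beta)$ for each $R\ge1$.
\item If $\cC$ is not convex then $\gamma=0$, and the order $R^{-2}$ in (2) is optimal: there is $C$ such that $\liminf_n\beta\log V_n(C/R^2,R)>0$ for all large $R$.
\end{enumerate}
\end{theorem}

In \S\ref{sec:networks} we examine classifiers whose logits are computed by a two-layer linear network, with a uniform prior and true logits zero. A network with a bottleneck falls under (3). The network with widths $4,2,1$ has $2\gamma^2=4\pi$. For this network, at the temperature $\beta=1/\log n$ used by WBIC \cite{Wat13}, bias $n^{-\kappa}$ is compatible with consistency on all of the neighborhoods above if $\kappa<4\pi$, and is not if $\kappa>4\pi$. By comparison, the estimator of \cite{EM} has relative bias asymptotic to $1/(2\log n)$ for one of its susceptibilities (Example \ref{ex:plugin}).

The lower bound comes from comparing two functions of $s$. The mean of an estimator is a polynomial in $s$, whose growth in imaginary directions is limited by the second moment of the estimator. The susceptibility, on the other hand, has poles at the zeros of the partition function (\S\ref{sec:lower}). For the upper bound we write the susceptibility as a superposition of exponentials, each of which has an exactly unbiased estimator on a Poisson sample (\S\ref{sec:upper}). As is usual in local minimax theory, these estimators may depend on the center $q$ of the neighborhood. For bounded log likelihood ratios and the observables used in the lower bound, we remove this dependence in \S\ref{sec:practice}, up to the choice of tuning constants. We do not treat the differential observables of \cite{EM}, observables supported on proper submanifolds, or the cost of computation.

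\subsection{Related work}

The closest earlier work is \cite{EM}, from which we take the estimand and the asymptotic regime. The limit $Y$ is a repackaging of Watanabe's asymptotic posterior \cite{Wat09,Wat18}. The susceptibilities in our lower bound are pairings with the loss kernel of \cite{AFH}. Hitchcock et al.\ \cite{HDM} estimate susceptibilities numerically along one-parameter families of data distributions. Kariya \cite{Kar} computes the bias of a posterior covariance approximation to leave-one-out loss in two singular models. For regular models, Ray, Avella Medina and Rush \cite{RAR} describe posterior moments as $\beta\to0$. We know of no earlier lower bound on the bias of arbitrary susceptibility estimators.

It is classical that a function of a normal mean can be estimated without bias only if it is entire \cite{Ste}, and that reducing bias to zero can force the variance to diverge \cite{DS}. General lower bounds for the tradeoff appear in \cite{DSH}, and bias reduction for functionals of finite smoothness in \cite{KZ}.

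Several of our tools are borrowed. Estimating a truncated exponential expansion term by term is the method of \cite{LNS}. The Poisson product estimator is standard in Monte Carlo methods \cite{BPRF}, as is the use of independent copies to estimate a series for a reciprocal partition function \cite{LGA}. Statistical lower bounds from the three-lines theorem appear in \cite{PSW}. The principle that zeros of a partition function approach the real axis where phases coexist is due to Yang and Lee \cite{YL}, and it underlies Theorem \ref{thm:geometry}(3).

\section{Setup}

Let $W\subset\RR^d$ be a compact set defined by finitely many real analytic inequalities and equal to the closure of its interior. Let $\varphi$ be a positive real analytic prior density on $W$. The model $p_w$ is defined for $w$ in a neighborhood of $W$, and $q$ is a smooth positive density on a data manifold $X$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(q)$, extended complex \emph{bilinearly}, and $\|\cdot\|$ for the Hermitian norm. Let $H=L^2_0(q)$ be the real functions of mean zero. Let $\Xi\subset H$ be the dense subspace of bounded smooth functions, and put $\Xi_R=\{s\in\Xi:\|s\|_\infty\le R\}$.

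\begin{assumption}\label{ass}
The map $w\mapsto f_w$ is $L^4(q)$-valued real analytic. The set $K^{-1}(0)\subset W$ is nonempty and has measure zero. Finally, $\|f_w\|^2/K(w)\to2$ as $K(w)\downarrow0$.
\end{assumption}

The first condition is the standing assumption of \cite{EM}. The last holds under Watanabe's fundamental conditions \cite[Chapter 6]{Wat09}. It is automatic when $f$ is $L^\infty(q)$-valued real analytic, because $K(w)=\int(f_w+e^{-f_w}-1)q$. Throughout the paper $\beta=\beta_n\to0$ and $t=n\beta\to\infty$. Constants never depend on $n$.

\begin{definition}
The \emph{population posterior} is $\Pi_t\propto e^{-tK}\varphi\dd w$. For $w\sim\Pi_t$ we set
\[Y_t=-\sqrt t\,(f_w-K(w))\in H,\qquad Z_t(z)=\EE\,e^{\langle z,Y_t\rangle}\quad(z\in H_\CC).\]
\end{definition}

We reserve $\EE$ for averages over $w$ or $Y$. Averages over data drawn from $q_s$ are written $\Ed_s$, and $|T|_s=(\Ed_s|T|^2)^{1/2}$.

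Up to an additive constant, the population loss of $q_s$ is $K(w)+\langle s,f_w\rangle/\sqrt t$. Its population posterior is therefore $e^{\langle s,Y_t\rangle}\Pi_t/Z_t(s)$, and we write $\Cov_s$ for covariance under this measure. Given $\xi\in\Xi$, the perturbation of the data by the signed density $\xi q$ has loss variation $\Delta K(w)=\langle\xi,f_w\rangle$. By the covariance lemma of \cite{EM}, the susceptibility at $q_s$ of an observable $g$ is
\[\chi_t(s)=-\Cov_s(g,\Delta K).\]

\begin{definition}\label{def:V}
Let $g$ be a nonconstant real analytic function on $W$, and let $\xi\in\Xi$ have $\|\xi\|=1$. Write $\sigma_t(g)^2=\Var_{\Pi_t}g$, $G=(g-\EE g)/\sigma_t(g)$ and $L=\langle\xi,Y_t\rangle=-\sqrt t\,\Delta K$. The \emph{normalized susceptibility} is
\[F_t(s)=\frac{\sqrt t}{\sigma_t(g)}\,\chi_t(s)=\Cov_s(G,L).\]
We define
\[V_n(\kappa,R)=\sup_{g,\xi}\ \inf_T\ \sup_{s\in\Xi_R}\Ed_s\big(T-F_t(s)\big)^2.\]
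The infimum is over statistics $T=T(x_1,\dots,x_n)$ with $|\Ed_sT-F_t(s)|\le e^{-\kappa/\beta}$ for all $s\in\Xi_R$, and it is $+\infty$ if there are none.
\end{definition}

Note that $V_n$ is nondecreasing in both arguments. We now construct $Y$, using the \emph{standard form} of the model \cite[Chapters 4 and 6]{Wat09}, \cite[Chapter 5]{Wat18}. This provides finitely many analytic charts $[0,1]^d\to W$, covering $W$, such that integration against $\varphi$ is a sum of integrals against weights $u^hb(u)\dd u$. In each chart
\[K=u^{2k},\qquad f=u^ka(\cdot,u),\]
where $a$ is $L^4(q)$-valued real analytic. There are $\lambda>0$ and an integer $m\ge1$ such that the measures $t^\lambda(\log t)^{1-m}e^{-tu^{2k}}u^hb(u)\dd u$, on the disjoint union of the charts, converge weakly to a nonzero finite measure supported on $\{u^k=0\}$. Let $D$ be this limit normalized to have mass one.

\begin{lemma}\label{lem:limit}
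The vectors $Y_t$ converge in law in $H$ to $Y=\sqrt{2\Gamma}\,U$. Here $\Gamma$ has the gamma distribution of shape $\lambda$ and scale one, and $U$ is independent of $\Gamma$ with compact support in the unit sphere. Moreover, there is $c_0>0$ such that $\EE\,e^{tK/2}$ and $\EE\,e^{c_0\|Y_t\|^2}$ are bounded for $t\ge1$.
\end{lemma}

\begin{proof}
Applying the weak convergence at $t$ and at $(1+\theta)t$ gives
\[\EE\big[\psi(u)e^{-\theta tK}\big]\to(1+\theta)^{-\lambda}\int\psi\dd D\]
for continuous $\psi$ and $\theta>-1$. So $(tK,u)$ converges in law to an independent pair $(\Gamma,u)$ with $u\sim D$. We have $Y_t=-\sqrt{tK}\,(a(\cdot,u)-u^k)$, and Assumption \ref{ass} gives $\|a(\cdot,u)\|^2=2$ where $u^k=0$. Take $U=-a(\cdot,u)/\sqrt2$. The moment bounds follow from the case $\theta=-1/2$ and the inequality $\|Y_t\|^2\le CtK$.
\end{proof}

\begin{lemma}\label{lem:Z}
The function $Z(z)=\EE\,e^{\langle z,Y\rangle}$ has the following properties.
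\begin{enumerate}
\item $Z_t\to Z$ uniformly on bounded sets. If $Z$ has no zero on a bounded closed convex set, then $|Z_t|$ is bounded away from zero there, uniformly for large $t$.
\item Every zero of $Z$ is a limit of zeros $s+iy$ with $s,y\in\Xi$.
\item There is $C_0$ such that $\EE[e^{\|Y\|}e^{\langle s,Y\rangle}]/Z(s)\le e^{C_0(1+\|s\|)}$ for all $s\in H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_j\to z$ weakly and $t_j\to\infty$. By Skorokhod's theorem we may assume $Y_{t_j}\to Y$ almost surely in norm, so that $\langle z_j,Y_{t_j}\rangle\to\langle z,Y\rangle$. Lemma \ref{lem:limit} gives uniform integrability, so $Z_{t_j}(z_j)\to Z(z)$. Likewise $Z(z_j)\to Z(z)$. Bounded closed convex sets are weakly sequentially compact, and (1) follows.

For (2), let $Z(s+iy)=0$ and take $s_j\to s$, $y_j\to y$ with $s_j,y_j\in\Xi$. The entire functions $Z(s_j+\zeta y_j)$ converge locally uniformly to $Z(s+\zeta y)$, which is positive at $\zeta=0$ and vanishes at $\zeta=i$. By Hurwitz's theorem they have zeros $\zeta_j\to i$.

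For (3), split according to whether $\|Y\|\le4(1+\|s\|)$. This bounds the quotient by $e^{4(1+\|s\|)}+\EE e^{\|Y\|^2/4}/Z(s)$. Now $\EE e^{\|Y\|^2/4}=2^\lambda$, and $Z(s)\ge e^{-\|s\|\EE\|Y\|}$ by Jensen's inequality.
\end{proof}

\section{Lower Bounds from Zeros}\label{sec:lower}

Each zero of $Z$ obstructs the estimation of one fixed susceptibility along one segment of true distributions.

\begin{prop}\label{prop:lower}
Let $s,y\in\Xi$ with $Z(s+iy)=0$. Put $a=\|y\|>0$, $\xi=y/a$ and $g=\Delta K$. Let $\kappa>2a^2$ and $0\le v<\kappa(\kappa/a^2-2)$. Then there is $\ell$, depending only on $\kappa/a^2$ and $v/a^2$, with the following property. For all large $n$, no estimator of $F_t$ has both bias at most $e^{-\kappa/\beta}$ and mean squared error at most $e^{v/\beta}$ at all the points $s+uy$, $-\ell\le u\le\ell$.
\end{prop}

\begin{proof}
Put $z_t(\zeta)=Z_t(s+\zeta y)$ and $z(\zeta)=Z(s+\zeta y)$. Since $z(i)=0$, the variable $\langle\xi,Y\rangle$ is not constant. Hence $c_t=a^{-2}(\Var_{\Pi_t}L)^{-1/2}$ converges to some $c\in(0,\infty)$. For real $u$ we have
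\[F_t(s+uy)=-c_t(\log z_t)''(u).\]

Let $b=\kappa/a^2>2$, and let $Q$ be the rectangle $|\operatorname{Re}\zeta|\le\ell$, $0\le\operatorname{Im}\zeta\le b$. Write $\omega(\zeta)$ for the harmonic measure of its bottom side, and set
\[\Lambda(\zeta)=-\kappa\,\omega(\zeta)+\tfrac12(v+a^2b^2)(1-\omega(\zeta)).\]
As $\ell\to\infty$ we have $\omega(i)\to1-1/b$, so
\[\Lambda(i)\to-\frac\kappa2+a^2+\frac{a^2v}{2\kappa}<0.\]
Fix $\ell$ with $\Lambda(i)<0$. This choice depends only on $\kappa/a^2$ and $v/a^2$.

Suppose that estimators $T_n$ with the stated properties exist for infinitely many $n$. Their means extend to polynomials
\[m_n(\zeta)=\int T_n(x_1,\dots,x_n)\prod_{j=1}^nq_{s+\zeta y}(x_j)\dd x_j .\]
For $\zeta=u+iu'\in Q$,
\[\int\frac{|q_{s+\zeta y}|^2}{q_{s+uy}}=1+\frac{u'^2}t\int\frac{y^2q^2}{q_{s+uy}}\le1+(1+o(1))\frac{a^2b^2}t.\]
Since $F_t$ is bounded on the segment, $\Ed_{s+uy}T_n^2\le Ce^{v/\beta}$. The Cauchy--Schwarz inequality and $n/t=1/\beta$ therefore give
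\[|m_n(\zeta)|\le\exp\Big(\frac{v+a^2b^2+o(1)}{2\beta}\Big)\qquad(\zeta\in Q).\]
The entire function $h_n=z_t^2m_n+c_t(z_tz_t''-z_t'^2)$ obeys the same bound on $Q$. On the bottom side it equals $z_t^2$ times the bias, so there it is $O(e^{-\kappa/\beta})$. Because $\log|h_n|$ is subharmonic,
\[\beta\log|h_n|\le\Lambda+o(1)\]
uniformly in the interior of $Q$.

Choose a closed disc centered at $i$, inside $Q$, on which $\Lambda<0$ and $z$ has no other zero. Then $h_n\to0$ uniformly on this disc, so $m_n\to-c(\log z)''$ uniformly on its boundary circle. As $m_n$ is a polynomial, it follows that $\oint(\zeta-i)(\log z)''\dd\zeta=0$. But this integral equals $-2\pi i$ times the order of the zero of $z$ at $i$, a contradiction.
\end{proof}

\section{Debiased Estimators}\label{sec:upper}

Throughout this section we fix $R<R'$ and $0<b\le R'$, and assume that $Z$ has no zero on the ellipsoid
\[\Omega=\{s+iy\in H_\CC:\|s\|^2/R'^2+\|y\|^2/b^2\le1\}.\]
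Put $a=b(1-R/R')$. A real $s$ with $\|s\|\le R$ lies in $(R/R')\Omega$, so by convexity $\Omega$ contains the ball of radius $a$ about $s$. Our aim is the following statement.

\begin{prop}\label{prop:upper}
For every $\kappa>0$,
\[\limsup_{n\to\infty}\beta\log V_n(\kappa,R)\le\max\{0,\kappa(\kappa/a^2-2)\}.\]
If $\kappa<2a^2$ then $V_n(\kappa,R)=O(\beta)$.
\end{prop}

We first estimate exponentials, then holomorphic functions of finitely many coordinates of $s$, and finally account for the remaining coordinates. All bounds are uniform in $g$, $\xi$ and $s\in\Xi_R$.

\subsection{Poisson products}

A \emph{Poisson sample of mean $m$} consists of a Poisson$(m)$ number of independent draws $x_j$ from $q_s$. For $\zeta\in H_\CC$ define
\[\cE(\zeta)=\prod_j\Big(1+\frac{\sqrt t}m\,\zeta(x_j)\Big).\]
The identity $\Ed_s\prod_j\psi(x_j)=\exp(m\int(\psi-1)q_s)$ gives
\begin{equation}\label{eq:poisson}
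\Ed_s\cE(\zeta)=e^{\langle s,\zeta\rangle},\qquad \Ed_s\big[\cE(\zeta)\cE(\zeta')\big]=\exp\Big(\langle s,\zeta+\zeta'\rangle+\frac tm\int\zeta\zeta'q_s\Big).
\end{equation}
Put $\beta_m=(1+R/\sqrt t)\,t/m$. Taking $\zeta'=\bar\zeta$ and using $e^u-1\le ue^u$, we obtain
\begin{equation}\label{eq:sd}
\big|\cE(\zeta)-e^{\langle s,\zeta\rangle}\big|_s\le\big|e^{\langle s,\zeta\rangle}\big|\,\sqrt{\beta_m}\,\|\zeta\|\,e^{\beta_m\|\zeta\|^2/2}.
\end{equation}

\subsection{Finitely many directions}

Let $E\subset\Xi$ be a subspace of finite dimension $N\ge1$, and let $P$ be the orthogonal projection onto $E$.

\begin{lemma}\label{lem:finite}
Let $A$ be holomorphic near $\Omega\cap E_\CC$ with $|A|\le1$ on that set, and let $u_0>0$. There is a function $\widehat A$ of a Poisson sample of mean $m$ such that
\begin{align*}
|\Ed_s\widehat A-A(Ps)|&\le B:=C\int_{u_0}^\infty u^{N-1}e^{-au}\dd u,\\
|\widehat A-\Ed_s\widehat A|_s&\le S:=C\sqrt{\beta_m}\int_0^{u_0}u^Ne^{-au+\beta_mu^2/2}\dd u,
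\end{align*}
where $C$ depends only on $N$, $R'$ and $b$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the boundary of $\Omega\cap E_\CC$ in $E_\CC$, and let $\nu(z)$ be its outer unit normal. We use the Cauchy--Leray formula for smoothly bounded convex domains \cite[Chapter IV, \S3]{Ran}. It provides a finite complex measure $\mu$ on $\Sigma$, depending only on the domain, such that
\[A(z_0)=\int_\Sigma\frac{A(z)}{\langle\bar\nu(z),z-z_0\rangle^N}\dd\mu(z)\]
at every interior point $z_0$. The real part of $\langle\bar\nu(z),z-z_0\rangle$ is the distance from $z_0$ to the tangent hyperplane at $z$. For $z_0=Ps$ it is at least $a$. Since $\langle\bar\nu,Ps\rangle=\langle\bar\nu,s\rangle$, we get
\[A(Ps)=\frac1{(N-1)!}\int_\Sigma\int_0^\infty A(z)\,u^{N-1}e^{-u\langle\bar\nu(z),z\rangle}\,e^{\langle s,u\bar\nu(z)\rangle}\dd u\dd\mu(z),\]
and the product of the two exponentials has modulus at most $e^{-au}$. Define $\widehat A$ by restricting to $u\le u_0$ and replacing the second exponential by $\cE(u\bar\nu(z))$. The first bound follows from \eqref{eq:poisson}. The second follows from \eqref{eq:sd} and Minkowski's inequality.
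\end{proof}

\subsection{The remaining directions}

Put $(G_0,G_1,G_2,G_3)=(1,G,L,GL)$, and let $\mathbf Z(z)\in\CC^4$ have components $\EE[G_je^{\langle z,Y_t\rangle}]$. Then
\[F_t(s)=\Phi(\mathbf Z(s)),\qquad\Phi(z_0,z_1,z_2,z_3)=\frac{z_3}{z_0}-\frac{z_1z_2}{z_0^2}.\]
Since $\EE G^2=1$ and $|L|\le\|Y_t\|$, every nonnegative function $\psi$ satisfies
\begin{equation}\label{eq:CS}
\EE\big[|G_j|\,\psi(Y_t)\big]\le\Big(\EE\big[(1+\|Y_t\|)^2\psi(Y_t)^2\big]\Big)^{1/2}.
\end{equation}
The effect of the discarded coordinates is $\delta=\mathbf Z(s)-\mathbf Z(Ps)$. By \eqref{eq:poisson} its components have the unbiased estimators
\[\widehat\delta_j=\EE\big[G_j\,(\cE(Y_t)-\cE(PY_t))\big].\]
The next lemma says that samples of size only $O(t)$ are enough to keep these small. Put $c_1=c_0/4$.

\begin{lemma}\label{lem:tail}
For every $\eta>0$ there is a finite-dimensional $E\subset\Xi$ such that, for all large $t$ and all $m\ge t/c_1$,
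\[|\delta_j|\le|\widehat\delta_j|_s\le\eta,\qquad|\widehat\delta_j-\delta_j|_s\le C\sqrt{t/m}.\]
\end{lemma}

\begin{proof}
For large $t$ we have $\beta_m\le2t/m\le c_0/2$. The last bound then follows from Minkowski's inequality, \eqref{eq:sd}, \eqref{eq:CS} and Lemma \ref{lem:limit}.

In the same way, $|\widehat\delta_j|_s$ is at most the right side of \eqref{eq:CS} with $\psi(y)=|\cE(y)-\cE(Py)|_s$. By \eqref{eq:poisson},
\[\psi(y)^2\le4\exp(2R\|y\|+c_0\|y\|^2/2).\]
So for a large enough $r$, independent of $E$, the event $\|Y_t\|>r$ contributes at most $\eta^2/2$ to the expectation. For $\|y\|\le r$, expanding the square by \eqref{eq:poisson} gives $\psi(y)^2\le C_r\|y-Py\|$, with $C_r$ independent of $E$. Finally $\EE\|Y_t-PY_t\|\to\EE\|Y-PY\|$. As $\Xi$ is dense in $H$, this limit can be made as small as we wish by the choice of $E$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
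Fix $0<\eps<1/6$. For large $t$, the function $|Z_t|$ is bounded below on $\Omega$ by Lemma \ref{lem:Z}(1), and $\mathbf Z$ is bounded on $\Omega$ by \eqref{eq:CS}. So there is $M$ such that, for each $z\in\Omega$, the function $\Phi$ is holomorphic and bounded by $M$ on the polydisc of radius $1/M$ about $\mathbf Z(z)$. Its Taylor coefficients $A_\alpha(z)=\partial^\alpha\Phi(\mathbf Z(z))/\alpha!$ satisfy $|A_\alpha|\le M^{|\alpha|+1}$ on $\Omega$.

The constant $M$ does not depend on $E$. Put
\[\theta=\min\{1/2,\,e^{-2\kappa/(c_1\eps)}\},\qquad\eta=\frac\theta{4M},\qquad J=\lfloor c_1\eps/\beta\rfloor,\]
and choose $E$ by Lemma \ref{lem:tail}. There are at most $4^k$ multi-indices of length $k$, so
\begin{equation}\label{eq:taylor}
\Big|F_t(s)-\sum_{|\alpha|\le J}A_\alpha(Ps)\,\delta^\alpha\Big|\le2M\theta^{J+1}\le2Me^{-2\kappa/\beta}.
\end{equation}

Take two independent Poisson samples, of means $m=(1-2\eps)n$ and $\eps n$. From the first, construct $\widehat A_\alpha$ by applying Lemma \ref{lem:finite} to $A_\alpha/M^{|\alpha|+1}$ and rescaling, with
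\[u_0=\frac{(1+\eps)\kappa}{a\beta}.\]
For $1\le k=|\alpha|\le J$, divide the second sample at random into $k$ independent Poisson samples, each of mean $\eps n/k\ge t/c_1$. Estimate each of the $k$ factors of $\delta^\alpha$ on its own part, and call the product $D_\alpha$. Set $D_0=1$. Independence and a telescoping sum give
\[\Ed_sD_\alpha=\delta^\alpha,\qquad|D_\alpha|_s\le\eta^k,\qquad|D_\alpha-\delta^\alpha|_s\le Ck\eta^{k-1}\sqrt{k\beta/\eps}.\]
Define $T=\sum_{|\alpha|\le J}\widehat A_\alpha D_\alpha$. Write
\[\widehat A_\alpha D_\alpha-A_\alpha(Ps)\delta^\alpha=(\widehat A_\alpha-A_\alpha(Ps))D_\alpha+A_\alpha(Ps)(D_\alpha-\delta^\alpha),\]
and sum over $\alpha$, using the independence of the two samples and \eqref{eq:taylor}. We obtain
\[|\Ed_sT-F_t(s)|\le2M(B+e^{-2\kappa/\beta}),\qquad|T-F_t(s)|_s\le C(B+S+\sqrt\beta).\]

Here $B\le C\beta^{-N}e^{-(1+\eps)\kappa/\beta}$, so the bias is $o(e^{-\kappa/\beta})$. For large $n$ we have $\beta_m\le(1+3\eps)\beta$. On $[0,u_0]$ the exponent in $S$ is therefore at most $\varrho u$, where
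\[\varrho=\frac{(1+3\eps)(1+\eps)\kappa}{2a}-a.\]
If $\kappa<2a^2$ and $\eps$ is small, then $\varrho<0$ and $S=O(\sqrt\beta)$. In general
\[\limsup\beta\log S^2\le2\max\{0,\varrho\}(1+\eps)\kappa/a,\]
and the right side tends to $\max\{0,\kappa(\kappa/a^2-2)\}$ as $\eps\to0$.

It remains to use only $n$ data points. The total size of the two samples exceeds $n$ with probability at most $e^{-cn}$, where $c=c(\eps)>0$. On that event replace $T$ by zero. This changes the mean by at most $|T|_se^{-cn/2}\le e^{(C-ct/2)/\beta}$, and increases the mean squared error by at most $M^2e^{-ct/\beta}$. Both changes are negligible since $t\to\infty$. Finally, take the real part and average over the auxiliary randomness. The result is a statistic of $x_1,\dots,x_n$ whose bias and mean squared error are no larger.
\end{proof}

\subsection{The threshold}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose $\gamma>0$. For $b<\gamma$ the ellipsoid $\Omega$ is free of zeros for every $R'$. So for any fixed $R$, Proposition \ref{prop:upper} applies with $a$ arbitrarily close to $\gamma$, or arbitrarily large if $\gamma=\infty$. This proves (1) and the upper bound in (2). When $\gamma=0$ both of these claims are vacuous.

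For the lower bound let $\kappa>2\gamma^2$ and $0\le v<\kappa(\kappa/\gamma^2-2)$. By Lemma \ref{lem:Z}(2) there is a zero $s+iy$ with $s,y\in\Xi$ and $v<\kappa(\kappa/\|y\|^2-2)$. The segment in Proposition \ref{prop:lower} lies in $\Xi_R$ once $R\ge\|s\|_\infty+\ell\|y\|_\infty$. For such $R$ we get $V_n(\kappa,R)\ge e^{v/\beta}$ for all large $n$.
\end{proof}

\section{The Geometry of the Zeros}

\subsection{Gaussian limits and nonconvex cones}

\begin{proof}[Proof of Theorem \ref{thm:geometry}]
(1) If $Y$ is Gaussian then $Z$ is an exponential and has no zeros. Conversely, suppose that $Z$ has no zeros. For $\xi\in H$ the entire function $Z(\zeta\xi)$ is bounded by $2^\lambda e^{|\zeta|^2\|\xi\|^2}$. By Hadamard's theorem it is the exponential of a polynomial of degree at most two. Thus $Y$ is a Gaussian vector, and its support $\cC$ is an affine subspace. By Lemma \ref{lem:limit}, $\cC$ contains the origin and has a compact unit sphere. It is therefore a linear subspace of some finite dimension $N$.

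Let $\phi$ be the density of $Y$ on $\cC$. The representation $Y=\sqrt{2\Gamma}\,U$ shows that $e^{\|y\|^2/2}\phi(y)$ is homogeneous of degree $2\lambda-N$. This function is continuous and positive at the origin. So it is constant and $N=2\lambda$.

(2) Lemma \ref{lem:Z}(3) and Jensen's inequality give
\[\Big|\frac{Z(s+iy)}{Z(s)}-1\Big|\le C_0(1+\|s\|)\|y\|.\]
For $R\ge1$ we may therefore apply Proposition \ref{prop:upper} with $R'=2R$ and $b=c'/R$, where $c'>0$ is small and independent of $R$. Then $a=c'/(2R)$, and any $c<c'^2/2$ will do.

(3) Choose $y_1,y_2\in\cC$ whose midpoint $y_0$ is not in $\cC$. Both are nonzero because $\cC$ is a cone. The unit sphere of $\cC$ is compact, so for any $\eta\le1/2$ there is a finite-dimensional $E\subset\Xi$ with $\|y-Py\|\le\eta\|y\|$ on $\cC$. For $y\in\cC$ we then have $\|Py-Py_0\|\ge1$ if $\|y\|\ge2\|y_0\|+2$, and $\|Py-Py_0\|\ge\dist(y_0,\cC)-O(\eta)$ otherwise. So we can fix $E$ with
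\[\rho:=\dist(Py_0,P\cC)>0.\]

We now tilt $Y$ so that the mean of $PY/r$ is close to $Py_0$. Put $C_1=\max_j\|y_j\|^2$ and fix $\eps>0$. By Lemma \ref{lem:limit}, for large $r$ each event $\|Y/r-y_j\|<\eps$, $j=1,2$, has probability at least $e^{-C_1r^2}$. Averaging the two resulting lower bounds on $\log Z$ gives
\[r^{-2}\log Z(rs)\ge\langle s,y_0\rangle-\eps\|s\|-C_1.\]
Let $s_r$ minimize $r^{-2}\log Z(rs)-\langle s,y_0\rangle+\eps^2\|s\|^2/2$ over $E$. The minimum is at most zero, so $\eps\|s_r\|\le C_2$, where $C_2$ depends only on $C_1$. Let $\pi_r$ be the law of $PY/r$ after tilting by $e^{\langle rs_r,Y\rangle}$. The first-order condition says that $\pi_r$ has mean $Py_0-\eps^2s_r$. We choose $\eps=\rho/(2C_2)$, so that this mean is at distance at least $\rho/2$ from $P\cC$.

The Laplace transform of $\pi_r$ is
\[\Psi_r(z)=Z(rs_r+z/r)/Z(rs_r),\qquad z\in E_\CC.\]
We claim that for all large $r$ it has a zero in a fixed ball. By Lemma \ref{lem:Z}(3), $\pi_r(\|y\|>u)\le e^{r(C-u)}$ for $r\ge1$. Every sequence $r\to\infty$ thus has a subsequence along which $\pi_r$ converges to a compactly supported law $\pi$, with locally uniform convergence of Laplace transforms. The law $\pi$ is supported in the closure of $P\cC$, while its mean is not, so it is not a point mass. On a suitable line its Laplace transform is then of exponential type and is not an exponential. It has a zero by Hadamard's theorem, and Hurwitz's theorem gives bounded zeros of $\Psi_r$ along the subsequence. This proves the claim.

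All norms on $E$ are equivalent. So there is $C_3$ such that, for all large $r$, the function $Z$ has a zero $s+iy$ with $s,y\in E$, $\|s\|_\infty\le C_3r$ and $\|y\|_\infty\le C_3/r$. In particular $\gamma=0$. Apply Proposition \ref{prop:lower} with $\kappa=4\|y\|^2$ and $v=\|y\|^2$, so that $\ell$ is an absolute constant. For $r=R/(2C_3)$ and large $R$, the segment lies in $\Xi_R$ and $\kappa\le16C_3^4/R^2$. The result follows because $V_n$ is nondecreasing in $\kappa$.
\end{proof}

\subsection{Linear networks}\label{sec:networks}

Consider a network with layer widths $d_0,d_1,d_2$. Its parameter is a pair of matrices $A\in\RR^{d_1\times d_0}$ and $B\in\RR^{d_2\times d_1}$, with the uniform prior on the product of the two Frobenius unit balls. A data point is an input $x$ on the sphere of radius $\sqrt{d_0}$ in $\RR^{d_0}$, together with labels $l\in\{\pm1\}^{d_2}$. Let $q$ be uniform, put $\Theta=BA$, and define
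\[p_w(x,l)=q(x,l)\prod_{j=1}^{d_2}\frac{\exp(l_j(\Theta x)_j)}{\cosh(\Theta x)_j}.\]
Here $f$ is $L^\infty(q)$-valued real analytic and Assumption \ref{ass} holds.

\begin{prop}\label{prop:networks}
If $1\le d_1<\min(d_0,d_2)$ then $\cC$ is not convex. If $(d_0,d_1,d_2)=(4,2,1)$ then $2\gamma^2=4\pi$.
\end{prop}

\begin{proof}
The functions $l_jx_k$ are orthonormal, so they identify the space of $d_2\times d_0$ matrices with a subspace of $H$. We have $K\asymp\|\Theta\|^2$ and
\[0\le\tfrac12\|\Theta\|^2-K\le C\|\Theta\|^4,\qquad Y_t=\sqrt t\,\Theta+O(\sqrt t\,\|\Theta\|^2).\]
Since $t\|\Theta\|^4\to0$ in $\Pi_t$-probability, the total variation distance from $\Pi_t$ to the law proportional to $e^{-t\|\Theta\|^2/2}\varphi$ tends to zero. Hence $Y$ is a nonzero random matrix of rank at most $d_1$, and its law is invariant under $O(d_2)\times O(d_0)$. If $\cC$ were convex it would be a nonzero invariant subspace, because $\cC=-\cC$. This representation is irreducible, so $\cC$ would contain every matrix. That proves the first claim.

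For widths $4,2,1$ write $\|\Theta\|=\|B\|\,\|eA\|$ with $e=B/\|B\|$. Under the prior, $eA$ is independent of $B$ and has a bounded density on $\RR^4$. So the prior probability of $\|\Theta\|\le r$, which is the prior mean of $\min(1,r^2\|eA\|^{-2})$, is comparable to $r^2$. Thus $\lambda=1$, and $U$ is uniform on the unit sphere of $\RR^4$. For $z\in\CC^4$ the odd moments of $\langle z,Y\rangle$ vanish, and
\[\frac{\EE\langle z,Y\rangle^{2j}}{(2j)!}=\frac{2^jj!}{(2j)!}\cdot\frac{(2j)!\,\langle z,z\rangle^j}{4^jj!\,(j+1)!}=\frac{(\langle z,z\rangle/2)^j}{(j+1)!}.\]
Therefore
\begin{equation}\label{eq:example}
Z(z)=\frac{e^u-1}u,\qquad u=\tfrac12\langle z,z\rangle,
\end{equation}
and $Z$ does not depend on the component of $z$ orthogonal to $\CC^4$. The zeros $s+iy\in\CC^4$ are given by $\|s\|=\|y\|$ and $\langle s,y\rangle\in2\pi\mathbb Z\setminus\{0\}$. By Cauchy--Schwarz they satisfy $\|y\|^2\ge2\pi$, and equality is attained with $s=y$. So $\gamma^2=2\pi$.
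\end{proof}

\section{Estimation Without Knowledge of the Truth}\label{sec:practice}

We end by computing the bias of the estimator of \cite{EM}, and by showing that the threshold can be approached without being told $q$. In this section $f$ is $L^\infty(q)$-valued real analytic and $g=\Delta K$. We use the normalization $t\chi_t=(\Var_{\Pi_t}L)^{1/2}F_t$, whose prefactor is bounded.

\begin{lemma}\label{lem:conc}
The class $\mathcal A=\{f_w/\sqrt{K(w)}:K(w)>0\}$ is uniformly bounded. For $m$ independent draws from any density $q'$, the variable
\[\zeta_m=\sqrt m\sup_{\psi\in\mathcal A\cup\xi\mathcal A}\Big|\frac1m\sum_{j=1}^m\psi(x_j)-\int\psi\,q'\Big|\]
exceeds $C+r$ with probability at most $e^{-cr^2}$, where $C$ and $c>0$ are independent of $m$ and $q'$.
\end{lemma}

\begin{proof}
In the standard form, dividing by $u^k$ only shifts Taylor coefficients or divides by a nonvanishing function, so $a(\cdot,u)$ is $L^\infty(q)$-valued real analytic. Cover the charts by finitely many polydiscs on which its series converges absolutely in $L^\infty(q)$. This bounds $\mathcal A$, and estimating the series term by term bounds the mean of $\zeta_m$. The tail bound is then the bounded differences inequality.
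\end{proof}

The estimator of \cite{EM} is $\widehat\chi=-\Cov(g,\Delta K_n)$, computed under the posterior proportional to $e^{-tK_n}\varphi$. Here $K_n(w)$ and $\Delta K_n(w)$ are the sample means of $f_w$ and $\xi f_w$.

\begin{prop}\label{prop:plugin}
Let $f$ be $L^\infty(q)$-valued real analytic and $g=\Delta K$. For an orthonormal basis $(e_j)$ of $H$,
\[t\big(\Ed_0\widehat\chi-\chi_t(0)\big)=-\frac\beta2\sum_j\partial_{e_j}^2\partial_\xi^2\log Z(0)+o(\beta).\]
\end{prop}

\begin{proof}
The random functions $h=-t(K_n-K)$ and $h_1=-\sqrt t(\Delta K_n-\Delta K)$ have mean zero, and
\[|h|\le\sqrt\beta\,\zeta_n\sqrt{tK},\qquad|h_1|\le n^{-1/2}\zeta_n\sqrt{tK}.\]
For $0\le u\le1$ let $\psi(u)=\Var L$ and $\psi_1(u)=\Cov(L,h_1)$ under the law proportional to $e^{uh}\Pi_t$. Then $-t\widehat\chi=\psi(1)+\psi_1(1)$ and $-t\chi_t(0)=\psi(0)$.

Each derivative in $u$ inserts one more copy of $h$ into these joint cumulants. By Lemma \ref{lem:limit} and Jensen's inequality, any fixed moment of $\sqrt{tK}$ under the tilted law is at most $Ce^{C\beta\zeta_n^2}$. Lemma \ref{lem:conc} now gives $\Ed_0\sup|\psi'''|=O(\beta^{3/2})$ and $\Ed_0\sup|\psi_1'|=O(\sqrt{\beta/n})$. Both are $o(\beta)$. The terms $\psi'(0)$ and $\psi_1(0)$ have mean zero.

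Finally $\Ed_0[h(w)h(w')]=\beta\langle Y_t(w),Y_t(w')\rangle$, so $\Ed_0\psi''(0)=\beta\sum_j\partial_{e_j}^2\partial_\xi^2\log Z_t(0)$. This sum is the expectation of a continuous quartic polynomial in independent copies of $Y_t$. It converges to the corresponding sum for $Z$ by Lemma \ref{lem:limit}, and Taylor's formula completes the proof.
\end{proof}

\begin{example}\label{ex:plugin}
For the network with widths $4,2,1$, formula \eqref{eq:example} gives $\log Z(s)=\|s\|^2/4+\|s\|^4/96+O(\|s\|^6)$ on $\RR^4$. Take $\xi=lx_1$. Then $t\chi_t(0)\to-1/2$, and the sum in Proposition \ref{prop:plugin} is $1/2$. Hence
\[\Ed_0\widehat\chi\,/\,\chi_t(0)=1+\beta/2+o(\beta).\]
\end{example}

\begin{theorem}\label{thm:adaptive}
Let $f$ be $L^\infty(q)$-valued real analytic and $g=\Delta K$. Fix $R\ge1$, and let $\kappa>0$ be either less than $2\gamma^2$ or sufficiently small. There is an estimator of $t\chi_t(s)$ with bias $O(e^{-\kappa/\beta})$ and mean squared error $O(\beta)$, uniformly on $\Xi_R$, whose definition uses only the model, the prior, the function $\Delta K$, the numbers $n,\beta,\kappa$, and three tuning constants independent of $n$.
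\end{theorem}

\begin{proof}
Call the tuning constants $\eps$, $R_1\ge4R$ and $C_1$. For $\theta\in W$ let $\mathcal N(\theta)$ be the set of smooth densities $q'$ with $\|\log(q'/p_\theta)\|_\infty\le R_1/\sqrt t$. The estimand at $q'$ is $-t$ times the variance of $\Delta K$ under the population posterior of $q'$, which makes no reference to $q$. Put $m=\lceil\eps n\rceil$. Let $T_\theta$ be a statistic of $n-m$ points with bias at most $e^{-\kappa/\beta}$ and mean squared error at most $C_1\beta$ throughout $\mathcal N(\theta)$. If there is none, let $T_\theta=0$.

Maximize the likelihood of the first $m$ points, and round the maximizer to a point $\widehat\theta$ of a finite $t^{-1}$-net of $W$. Our estimator is $T_{\widehat\theta}$, evaluated on the other points and clipped to $[-e^{\kappa/\beta},e^{\kappa/\beta}]$.

Suppose the data come from $q_s$ with $s\in\Xi_R$. At the maximizer $K_m\le0$, and so $\sqrt K\le\zeta_m/\sqrt m+CR/\sqrt t$ there. By Lemma \ref{lem:conc}, if $R_1$ is large in terms of $R$, $\kappa$ and $\eps$, the event
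\[\|f_{\widehat\theta}\|_\infty\le R_1/(2\sqrt t)\]
fails with probability at most $e^{-3\kappa/\beta}$. Owing to the clipping, its failure contributes $O(e^{-\kappa/\beta})$ to both the bias and the mean squared error. On this event, for large $t$,
\[q_s\in\mathcal N(\widehat\theta)\subset\{q_{s'}:s'\in\Xi_{2R_1}\}.\]

If $\kappa<2\gamma^2$, choose $\eps$ with $\kappa<2\gamma^2(1-\eps)$. Theorem \ref{thm:main}(1), applied with $n-m$ points and the same $t$, shows that a statistic as required of $T_{\widehat\theta}$ exists when $C_1$ and $n$ are large. In the other case take $\eps=1/2$ and choose $R_1$ as for $\kappa=1$. Theorem \ref{thm:geometry}(2) then gives existence for all small $\kappa$.

Conditionally on the first $m$ points, $T_{\widehat\theta}$ therefore has the desired bias and error on the event above. Its second moment is bounded, so clipping changes its mean by $O(e^{-\kappa/\beta})$. The estimand is bounded, so clipping does not increase the error.
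\end{proof}

\begin{remark}
The admissible tuning constants depend on $q$, and the selection of $T_\theta$ is not an algorithm. Whether an estimator computed from approximate posterior samples can approach the threshold $2\gamma^2$ at reasonable cost remains open.
\end{remark}

\end{document}
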